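# Federated Sufficient Dimension Reduction Without the Linearity Condition: Polynomial Time and Minimax Rates Through Concept Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated sliced inverse regression relies on the linearity condition, a common covariance matrix and growing local samples. We show that all three can be dropped when the link functions vary across clients. In our model, each of $m$ clients holds four records, an unknown covariate distribution on $\mathbb R^d$ and an unknown Lipschitz link on a shared $K$-dimensional subspace. The links must satisfy a diversity condition, which any links satisfy once a small random slope is added. We give a polynomial-time federated algorithm that reaches any fixed accuracy with $O(d\log d)$ clients. Without diversity, known low-degree lower bounds exclude such a guarantee even for Gaussian covariates. Under random slopes, our estimator has error $(d/m)^{1/4}+m^{-1/(2K+4)}$, up to subpolynomial factors. We prove that this is the minimax rate for every fixed local sample size of at least four. The bounds match in all dimensions if $K\ge4$, and for $d\le m^{K/(K+2)}$ if $K\le 3$.

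## 1 Introduction

A federated system often has a great many clients with only a few records each. Clients differ in the distribution of their covariates, which is called *covariate shift*. They also differ in how the response depends on the covariates, which is called *concept shift*. A natural goal is to learn a low-dimensional representation that serves all of them.

Sufficient dimension reduction formalizes this goal. It seeks $B\in\mathbb R^{d\times K}$ such that the response $y$ depends on $x\in\mathbb R^d$ only through $B^Tx$. Sliced inverse regression (SIR) [2] finds the span of $B$ by an eigendecomposition. Its validity rests on the *linearity condition*, which says that $\mathbb E[x\mid B^Tx]$ is affine.

Cui, Zhao, Xu and Cheng [1] developed a federated sparse SIR in which each client has its own link. With $N$ records, $m\lesssim N^{\eta}$ clients, sparsity $s$ and $K$-th SIR eigenvalue $\lambda_K$, their error bound has order
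$$
\frac{s}{\lambda_K}\sqrt{\frac{\log d}{N}}+\frac{s\sqrt{\log d}}{\lambda_KN^{1-\eta}} .
$$
It requires the linearity condition at every client, a common covariance matrix and $\lambda_K>0$. It also gives no consistency for bounded local samples. We ask whether the subspace can be computed efficiently under general covariate shift and with very small clients.

The question is difficult even for a single population. Several methods avoid the linearity condition [3, 4, 5], but they use smoothing in the ambient dimension or solve a nonconvex problem. There is also a computational obstruction. For every $k$, some single-index models with Gaussian covariates require about $d^{k/2}$ samples for low-degree and statistical-query algorithms [6]; see [7] for several indices. Cornacchia et al. [8] removed this obstruction by randomly shifting the covariate mean, for Gaussian single-index models and for juntas under product measures.

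Shared subspaces are well understood when the links are linear [9, 10, 11]. Extensions cover nonlinear links with Gaussian covariates [12] and convex losses [13]. Aliakbarpour et al. [14] proved distribution-free sample bounds for halfspaces with very few records per task. Li et al. [15] studied distributed semiparametric dimension reduction under a common covariate distribution. We know of no earlier polynomial-time guarantee that allows nonparametric client-specific links together with general client-specific covariate distributions.

Our proposal treats concept shift as a source of information. We assume that the links are diverse, in a sense that extends the task diversity of [9] to nonparametric links. We prove three results.

1. With four records per client, a polynomial-time algorithm reaches accuracy $\delta$ from $O(d\,\delta^{-(2K+4)}\log d)$ clients (Theorem 4). The covariates need only satisfy an upper bound on their $(K+1)$-dimensional marginal densities.
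2. Under random slopes, the ambient dimension separates from the nonparametric cost, and about $d\delta^{-4}+\delta^{-(2K+4)}$ clients suffice (Theorem 5). A sparse version reaches any fixed accuracy with $O(s^2\log d)$ clients (Corollary 6).
3. The second term is necessary for every $K$, and the first is necessary for $K\ge4$ (Theorem 7). These lower bounds apply to all estimators.

Several ingredients have precedents. Products of independent local averages appear in [16, 17], and differences between records with similar indices appear in [18]. Neighborhoods that shrink along the current estimate come from structure adaptation [4]. Spectral steps are combined with low-dimensional searches or partitions in [19, 20], under Gaussian covariates. Our lower bounds perturb the design and the link jointly, following [21]. The new ingredients are a pair of trace inequalities that replace the linearity condition at every scale, and an exact moment-matching construction that determines the exponent $1/(2K+4)$.

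Section 2 describes the model and the algorithms. Section 3 states the guarantees, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Learning Scenario

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The orthogonal projection onto a subspace $W$ is $P_W$. For a matrix $M$, we put $M_W=P_WMP_W$ and regard it as an operator on $W$ when taking eigenvectors or inverses. We use the same letter for a $K$-dimensional subspace and an orthonormal basis of it.

### 2.1 Problem Formulation

The $m$ clients are drawn independently from a population. Client $i$ has a joint law for $(x,y)$ and holds $n\ge4$ independent records from it. Its covariate law is $P_i$. We write $\mathbb E_i$ and $\operatorname{cov}_i$ for moments within this client, while $\mathbb E$ also averages over the population.

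Fix a transformation $\phi$ of the response with values in $\mathbb R^H$. Examples are $\phi(y)=y$ and a vector of slice indicators. We assume
$$
\mathbb E_i[\phi(y)\mid x]=f_i(B^Tx),\qquad B^TB=I_K,\quad K<d. \tag{1}
$$
This follows from the model of [1], in which $y$ and $x$ are independent given $B^Tx$ within each client. Both $f_i$ and $P_i$ are unknown, and they may depend on each other.

The target is $\mathcal V=\operatorname{span}(B)$, with loss $D(\mathcal V,V)=\|P_{\mathcal V}-P_V\|_F$. For a subspace $W$ of any dimension, let
$$
e(W)=\|(I-P_W)B\|_F .
$$
If $\dim V=K$, then $D(\mathcal V,V)=\sqrt2\,e(V)$.

### 2.2 Federated Localized Inverse Regression

Let $V$ be a $K$-dimensional candidate and $h\in(0,1]$ a bandwidth. For two records of one client, define
$$
z=x_1-x_2,\qquad \omega=h^{-K}1\{\|P_Vz\|\le h\},\qquad \tilde z=h^{-1}P_Vz+(I-P_V)z,
$$
$$
\zeta=\omega\,\tilde z\,\{\phi(y_1)-\phi(y_2)\}^T\in\mathbb R^{d\times H}.
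$$
The weight $\omega$ keeps pairs that are close along $V$, and $\tilde z$ restores those directions to unit scale. Let $\zeta'$ be the same statistic for the third and fourth records. Our population matrices are
$$
M(V,h)=\mathbb E[\zeta\zeta'^T]=\mathbb E\big[(\mathbb E_i\zeta)(\mathbb E_i\zeta)^T\big],\qquad S(V,h)=\mathbb E[\omega\tilde z\tilde z^T]. \tag{2}
$$
In the rescaled coordinates, the index matrix is $\tilde B=hP_VB+(I-P_V)B$. With $\beta=\|\tilde B\|_F$, we have
$$
\tilde B^T\tilde z=B^Tz,\qquad e(V)^2\le\beta^2\le e(V)^2+Kh^2,\qquad \beta^2\le K. \tag{3}
$$
The columns of $B-\tilde B$ lie in $V$.

Without the linearity condition, $M$ can have large eigenvalues in directions unrelated to $\mathcal V$. We will nevertheless prove that, for constants $a,b>0$,
$$
\operatorname{tr}(\tilde B^TM\tilde B)\ge a\beta^4,\qquad \operatorname{tr}M\le b\beta^2 .
$$
Hence a bounded number of leading eigenvectors capture a fixed fraction of the current error. In addition, $\|M\|_2$ measures $\beta^2$ up to a constant factor.

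To estimate $M_W$ and $S_W$, the server broadcasts $(W,V,h)$ to a fresh batch of clients. Each client forms
$$
\tfrac12P_W(\zeta\zeta'^T+\zeta'\zeta^T)P_W\quad\text{and}\quad \omega P_W\tilde z\tilde z^TP_W \tag{4}
$$
and clips their eigenvalues. The server needs only the batch averages, denoted by $\hat M$ and $\hat S$.

### 2.3 Federated Localized Inverse Regression algorithm

The first routine halves the error. A single spectral step may gain too little to be detected, so the routine explores several steps before selecting a candidate.

**Algorithm 1: Halve$(W,V,h)$**, where $V\subseteq W$.

1. Put $\varepsilon=c_*h$ and $\mathcal L_0=\{V\}$.
2. For $k=1,\dots,k_*$, build $\mathcal L_k$ by doing the following for each $V'\in\mathcal L_{k-1}$.
   - Estimate $M(V',\varepsilon)_W$ to spectral accuracy $a\varepsilon^2/12$.
   - Let $E$ be spanned by the eigenvectors with eigenvalue above $a\varepsilon^2/6$, keeping at most the leading $r_*$. Put $U=V'+E$.
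   - Take a Frobenius $\varepsilon$-net of the $d\times K$ matrices $G$ with columns in $U$ and $\|G-V'\|_F\le\sqrt{2K}\,h$.
   - For each net point, add to $\mathcal L_k$ a $K$-dimensional subspace of $U$ containing its columns.
3. Estimate $M(V',\varepsilon)_W$ to the same accuracy for all $V'\in\mathcal L_{k_*}$. Return a candidate minimizing $\|\hat M\|_2$.

Given a target accuracy $\delta$, let $T_0$ be the least integer with $\sqrt{2K}\,2^{-T_0}\le\delta$. The estimator **FedLIR** starts with $W=\mathbb R^d$ and any $V$. It sets $V\leftarrow\text{Halve}(W,V,h)$ for $h=1,\frac12,\dots,2^{1-T_0}$, and returns the last $V$ as $\hat{\mathcal V}$.

The second routine reduces the working dimension before the expensive small bandwidths are reached.

**Algorithm 2: Shrink$(W,V,h,\eta)$**, where $V\subseteq W$ and $\eta\le h$.

1. Estimate $M(V,h)_W$ and $S(V,h)_W$ to spectral accuracy $\lambda\eta^2/2$.
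2. Let $E$ be spanned by the eigenvectors of $\hat M$ with eigenvalue above $2\eta^2$.
3. Return $V+\hat S^{-1}E$.

The estimator **FedLIR+** takes $\eta=2^{-T}$, with $T\ge T_0$ specified in Appendix B. Define integers $g_0=T>g_1>\cdots$, ending at zero, by
$$
g_{j+1}=\lfloor g_j/2\rfloor\quad(K\ge2),\qquad g_{j+1}=(g_j-\lceil\sqrt T\rceil)_+\quad(K=1). \tag{5}
$$
FedLIR+ runs FedLIR with one change. Whenever $h=2^{g_j}\eta$, it sets $W\leftarrow\text{Shrink}(W,V,h,\eta)$ before calling Halve.

### 2.4 Hyper-parameter selection

We assume that $K$ and the bounds $A,L,\tau,\sigma$ of Section 3 are known. With $\lambda,\Lambda$ from Lemma 1, set
$$
a=\frac{\sigma^2\lambda^2}{K},\qquad b=\max(\Lambda^2L^2,a),\qquad \vartheta=\frac14\sqrt{\frac ab},
$$
$$
c_*=\frac{\vartheta^3}6,\qquad k_*=\Big\lceil\frac{2\log(1/c_*)}{\vartheta^2}\Big\rceil,\qquad r_*=\Big\lceil\frac{24Kb}{ac_*^2}\Big\rceil .
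$$
Each net can be chosen with at most $(1+2\sqrt{2K}/c_*)^{K(K+r_*)}$ points. The list sizes are therefore bounded independently of $d$, $m$ and $h$. Batch sizes are given in Lemma 3, and clipping levels in its proof.

## 3 Theoretical Studies

We use the following conditions, which are required to hold almost surely over the population.

**(C1)** There is a center $\mu_i$ such that, for every $Q\in\mathbb R^{d\times(K+1)}$ with orthonormal columns, $Q^T(x-\mu_i)$ has density at most $A(1+\|t\|)^{-(K+6)}$ under $P_i$.

**(C2)** The link $f_i$ is $L_i$-Lipschitz on the support of $B^Tx$, with $\mathbb EL_i^4\le L^4$. Also, $\mathbb E_i[\|\phi(y)-f_i(B^Tx)\|^2\mid x]\le\tau^2$.

**(C3)** There are a $\sigma$-field $\mathcal G$ of client-level information that determines $P_i$, and a $\mathcal G$-measurable map $\psi_i:\mathbb R^K\to\mathbb R^K$, with the following properties. The vector $\psi_i(B^Tx)$ is square integrable under $P_i$. On the support of $B^Tx$,
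$$
\langle\psi_i(u)-\psi_i(u'),u-u'\rangle\ge\|u-u'\|^2 .
$$
For all $q\in L^2(P_i)$,
$$
\mathbb E\big[\|\operatorname{cov}_i\{q(x),f_i(B^Tx)\}\|^2\,\big|\,\mathcal G\big]\ge\sigma^2\|\operatorname{cov}_i\{q(x),\psi_i(B^Tx)\}\|^2. \tag{6}
$$

**(C4)** Condition (C3) holds with $\psi_i(u)=u$.

Condition (C1) imposes no symmetry, independence or smoothness on the covariates. It covers well-conditioned log-concave laws, and well-conditioned multivariate $t$ laws with at least five degrees of freedom. It also covers every law whose density is at most a constant multiple of one of these. Means and covariance matrices may differ across clients.

Condition (C3) is the diversity condition. Informally, some linear combination of the links in the population is a strongly monotone function of the index. Here are three examples with $\phi(y)=y$.

- *Random slopes.* Let $f_i(u)=g_i(u)+\xi_i^Tu$, where $g_i$ is arbitrary and $\operatorname{cov}(\xi_i\mid P_i,g_i)\succeq\sigma^2I$. Let $\mathcal G$ be generated by $(P_i,g_i)$. Bounding the second moment in (6) below by the variance gives (C4).
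- *Random fields.* Let $f_i=g_i+Z_i$, where $Z_i$ is a centered random field independent of $(P_i,g_i)$. Suppose that its reproducing kernel Hilbert space $\mathcal H$, on a set containing all indices, includes the coordinate functions. Then (C4) holds with $\sigma^{-2}=\sum_l\|u_l\|_{\mathcal H}^2$, by Cauchy–Schwarz in $\mathcal H$. Matérn fields on bounded sets are examples.
- *Increasing links with client-specific directions.* Let $f_i(u)=F_i(\xi_i^Tu)$, where $F_i$ has slope at least $\gamma$ on the relevant range and $\gamma'I\preceq\mathbb E[\xi_i\xi_i^T\mid P_i]\preceq I$. Then (C3) holds with $\psi_i(u)=\mathbb E[\xi_if_i(u)\mid P_i]/(\gamma\gamma')$ and $\sigma=\gamma\gamma'$. This includes random-coefficient logistic models with bounded linear predictors.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K,A,L,\tau,\sigma$. We take $\alpha,\delta\in(0,1/2]$. Our first lemma says that localization preserves conditioning.

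**Lemma 1.** *Under (C1), there are $0<\lambda\le1\le\Lambda$, depending only on $K$ and $A$, such that for all $V$, all $h\in(0,1]$ and all unit vectors $v$,*
$$
\lambda\le\mathbb E_i[\omega(v^T\tilde z)^2]\le\Lambda,\qquad \mathbb E_i[\omega(v^T\tilde z)^4]\le\Lambda .
$$

The next lemma takes the place of the linearity condition.

**Lemma 2.** *Under (C1)–(C3), the matrices in (2) satisfy*
$$
\operatorname{tr}(\tilde B^TM\tilde B)\ge a\beta^4,\qquad \operatorname{tr}M\le b\beta^2. \tag{7}
$$
*Under (C4), they also satisfy*
$$
M\succeq\sigma^2S\tilde B\tilde B^TS. \tag{8}
$$

**Lemma 3.** *Assume (C1) and (C2), and let $r=\dim W$. A batch of $Crh^{-2K}t^{-2}\log(2r/\alpha)$ clients gives*
$$
\|\hat M-M_W\|_2\le t,\qquad\|\hat S-S_W\|_2\le t
$$
*with probability at least $1-\alpha$.*

These lemmas lead to the general guarantee.

**Theorem 4.** *Assume (C1)–(C3). If*
$$
m\ge C\,d\,\delta^{-(2K+4)}\log(d/\alpha),
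$$
*then FedLIR satisfies $D(\mathcal V,\hat{\mathcal V})\le\delta$ with probability at least $1-\alpha$. It uses four records per client, contacts each client at most once, and takes $O(\log(1/\delta))$ rounds. It performs $O(md^2)$ arithmetic operations, counting an eigendecomposition as $O(d^3)$.*

For random slopes and random fields, we can go further. Put
$$
\ell(\delta)=C\{\log(e/\delta)\}^C\quad(K\ge2),\qquad \ell(\delta)=\exp\big(C\sqrt{\log(e/\delta)}\big)\quad(K=1).
$$

**Theorem 5.** *Assume (C1), (C2) and (C4). The conclusions of Theorem 4 hold for FedLIR+ whenever*
$$
m\ge\ell(\delta)\big\{d\,\delta^{-4}+\delta^{-(2K+4)}\big\}\log(d/\alpha).
$$

A screening step handles the sparse setting of [1]. Let $\bar\Sigma=\mathbb E\operatorname{cov}_i(x)$.

**Corollary 6.** *In the setting of Theorem 5, suppose that $B$ has at most $s$ nonzero rows. Suppose also that each row of $(2\bar\Sigma)^{-1}$ has $\ell_1$ norm at most $\rho$. Given $s$ and $\rho$, a polynomial-time estimator satisfies $D(\mathcal V,\hat{\mathcal V})\le\delta$ with probability at least $1-\alpha$ whenever*
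$$
m\ge\ell(\delta)\big\{s^2\delta^{-4}+s\delta^{-6}+\delta^{-(2K+4)}\big\}\log(d/\alpha).
$$
*Here the constants also depend on $\rho$. If every nonzero row of $B$ has norm above $2\delta$, then on the same event the active variables are exactly $\{j:(P_{\hat{\mathcal V}})_{jj}>\delta^2\}$.*

We now turn to optimality.

**Theorem 7.** *Fix $K$ and $n$, and let $\gamma_K=\max\{1/4,\,2/(K+4)\}$. There are $A,\sigma>0$ depending only on $K$, and $c>0$ depending only on $K$ and $n$, with the following property. Let $\mathcal P$ be the class of populations satisfying (1), (C1), (C2) and (C4), with $\phi(y)=y$ and $L=\tau=1$. For all $m\ge1$ and $d>K$,*
$$
\inf_{\hat{\mathcal V}}\sup_{\mathcal P}\ \Pr\Big[D(\mathcal V,\hat{\mathcal V})\ge c\big\{\min(1,d/m)^{\gamma_K}+m^{-1/(2K+4)}\big\}\Big]\ge\frac13 .
$$
*The infimum is over all estimators with access to all $mn$ records and their client labels. The bound remains true if $y$ and $x$ are required to be independent given $B^Tx$ within each client.*

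For fixed $d$ and $n\ge4$, Theorems 4 and 7 identify the minimax rate as $m^{-1/(2K+4)}$, up to constants. For growing $d\le m$, Theorems 5 and 7 identify it as
$$
(d/m)^{1/4}+m^{-1/(2K+4)}
$$
whenever $K\ge4$ or $d\le m^{K/(K+2)}$. This holds up to logarithmic factors for $K\ge2$, and up to $m^{o(1)}$ for $K=1$. In these ranges, neither federation nor polynomial running time changes the exponent.

**Remark 1.** Some condition beyond (C1) and (C2) is needed for efficiency. Suppose that all clients have standard Gaussian covariates and a response in $\{-1,1\}$ with one common link. Choose a nonzero bounded Lipschitz link orthogonal to all polynomials of degree below $k$. The low-degree bound of [6] then requires at least $d^{k/2-o(1)}$ records. After adding an independent random slope of any fixed positive variance at each client, Theorem 4 needs only $O(d\log d)$.

**Remark 2.** Inequality (8) also holds without localization, where $S=2\bar\Sigma$. Let $\bar T=\mathbb E\operatorname{cov}_i(\mathbb E_i[x\mid y])$ be the federated SIR matrix of [1]. If $\bar Tv=0$, then $\operatorname{cov}_i\{v^Tx,\phi(y)\}=0$ almost surely, and (8) gives $B^T\bar\Sigma v=0$. Hence, under (C4),
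$$
\mathcal V\subseteq\bar\Sigma^{-1}\operatorname{range}(\bar T).
$$
Thus the population version of federated SIR misses no direction, even without linearity or a common covariance matrix. It may include spurious directions, and localization removes them.

## 4 Discussions & Conclusions

Diversity of the links makes sufficient dimension reduction tractable under general covariate shift. Four records per client suffice, and the number of clients is nearly linear in the dimension. The exponent $2K+4$ has a simple source. At resolution $h$, a client supplies two close pairs with probability of order $h^{2K}$, and they carry a signal of order $h^2$. Theorem 7 shows that a population can hide all information carried by a single close pair.

Our assumptions and those of [1] are not nested. Under the latter, large local samples permit a faster, parametric rate. Our constants are also large: for fixed $K$ and $A$, the list size is exponential in a polynomial of $L/\sigma$. The results concern rates and computational complexity, and we report no numerical experiments. For $K\le3$ and $d>m^{K/(K+2)}$, a gap remains between our bounds. The optimal dependence on a growing local sample size is also left open.

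## Appendix A Proof of Theorem 4

### A.1 Proof of Lemma 1

If two vectors differ by $t$, one of them has norm at least $\|t\|/2$. Hence (C1) implies that every $(K+1)$-dimensional projection of $z$ has density at most $A'(1+\|t\|)^{-(K+6)}$, where $A'=2^{K+7}A$.

Write $v=Vv_1+v_2w$, where $w\perp V$ is a unit vector and $\|v_1\|^2+v_2^2=1$. Put $(t,u)=(V^Tz/h,w^Tz)$, so that $v^T\tilde z=v_1^Tt+v_2u$. Under the measure weighted by $\omega$, the pair $(t,u)$ has density at most
$$
A'\,1\{\|t\|\le1\}(1+|u|)^{-(K+6)}. \tag{9}
$$
Since $|v^T\tilde z|\le1+|u|$ on this set, both upper bounds follow.

The density bound on $z$ also gives $R=R(K,A)\ge1$ with $\Pr_i(\|V^Tz\|\le R)\ge1/2$. Conditioning on $x_2$ shows that some ball of radius $R$ contains $V^Tx_1$ with probability at least $1/2$. Partition this ball into $N_0\le Ch^{-K}$ sets of diameter at most $h$. By Cauchy–Schwarz, two independent records fall in the same set with probability at least $1/(4N_0)$. Thus $\mathbb E_i\omega\ge c$.

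By (9), the set $\{|v_1^Tt+v_2u|\le\kappa\}$ has weighted mass at most $C\kappa$. To see this, integrate first in $u$ if $|v_2|\ge2^{-1/2}$, and first in $t$ otherwise. Therefore
$$
\mathbb E_i[\omega(v^T\tilde z)^2]\ge\kappa^2(c-C\kappa).
$$
A small constant $\kappa$ gives the lower bound. ∎

### A.2 Proof of Lemma 2

Write $\Delta f=f_i(B^Tx_1)-f_i(B^Tx_2)$, and define $\Delta\psi$ likewise. By (1), $\mathbb E_i\zeta=\mathbb E_i[\omega\tilde z\Delta f^T]$. Applying Cauchy–Schwarz to each column, and then Lemma 1 and (3), gives
$$
\|\mathbb E_i\zeta\|_F^2\le\Lambda\,\mathbb E_i[\omega\|\Delta f\|^2]\le\Lambda L_i^2\,\mathbb E_i[\omega\|\tilde B^T\tilde z\|^2]\le\Lambda^2L_i^2\beta^2 .
$$
Averaging over clients proves the second inequality in (7).

For $v\in\mathbb R^d$, let $q(x_1)=\mathbb E_i[\omega\,v^T\tilde z\mid x_1]$. The variable $\omega\,v^T\tilde z$ changes sign when the two records are exchanged. Hence $q$ has mean zero, and
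$$
\mathbb E_i\big[\omega(v^T\tilde z)\{g(x_1)-g(x_2)\}\big]=2\operatorname{cov}_i(q,g)
$$
for every square-integrable $g$. Condition (C3) now gives
$$
v^TMv\ge\sigma^2\,\mathbb E\big\|\mathbb E_i[\omega(v^T\tilde z)\Delta\psi]\big\|^2. \tag{10}
$$

Sum (10) over the columns of $\tilde B$. A $K\times K$ matrix satisfies $\|X\|_F^2\ge(\operatorname{tr}X)^2/K$. Together with strong monotonicity and Lemma 1, this yields
$$
\begin{aligned}
\operatorname{tr}(\tilde B^TM\tilde B)&\ge\sigma^2\,\mathbb E\big\|\mathbb E_i[\omega B^Tz\,\Delta\psi^T]\big\|_F^2\\
&\ge\frac{\sigma^2}K\,\mathbb E\big(\mathbb E_i[\omega\|B^Tz\|^2]\big)^2\ge\frac{\sigma^2\lambda^2}K\beta^4 .
\end{aligned}
$$

Under (C4), $\Delta\psi=\tilde B^T\tilde z$. With $S_i=\mathbb E_i[\omega\tilde z\tilde z^T]$, inequality (10) and Jensen's inequality give
$$
v^TMv\ge\sigma^2\,\mathbb E\|\tilde B^TS_iv\|^2\ge\sigma^2\|\tilde B^TSv\|^2 .
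$$
This proves (8). ∎

### A.3 Proof of Lemma 3

We use the matrix Bernstein inequality [22]. Let $X_j$ be independent centered symmetric $r\times r$ matrices with $\|X_j\|_2\le R$ and $\|\mathbb EX_j^2\|_2\le\nu$. Then the average of $m_0$ of them has norm above $u$ with probability at most
$$
2r\exp\Big\{-\frac{m_0u^2}{2(\nu+Ru/3)}\Big\}.
$$

Let $Y$ be symmetric with $\|\mathbb EY^2\|_2\le\nu$. Obtain $\bar Y$ by clipping its eigenvalues to $[-\kappa,\kappa]$, where $\kappa=2\nu/t$. Since $-Y^2/\kappa\preceq Y-\bar Y\preceq Y^2/\kappa$, the bias is at most $t/2$. Bernstein's inequality with $R=2\kappa$ and $u=t/2$ gives
$$
\Pr\Big(\Big\|\frac1{m_0}\sum_j\bar Y_j-\mathbb EY\Big\|_2>t\Big)\le2r\exp\Big(-\frac{m_0t^2}{14\nu}\Big). \tag{11}
$$

It remains to bound $\nu$. For a unit vector $v$, we use $\omega^2=h^{-K}\omega$, (C2) and Lemma 1 to get
$$
\mathbb E_i\|\zeta^Tv\|^2\le h^{-K}\mathbb E_i\big[\omega(v^T\tilde z)^2(2\tau^2+L_i^2\|\tilde B^T\tilde z\|^2)\big]\le\Lambda h^{-K}(2\tau^2+KL_i^2).
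$$
Put $\zeta_W=P_W\zeta$ and $\zeta'_W=P_W\zeta'$. The first matrix in (4) satisfies
$$
Y^2\preceq\tfrac12\big(\|\zeta_W'\|_F^2\,\zeta_W\zeta_W^T+\|\zeta_W\|_F^2\,\zeta'_W\zeta_W'^T\big).
$$
The two pairs are independent given the client, so $\|\mathbb EY^2\|_2\le Crh^{-2K}$. For the second matrix in (4), Lemma 1 gives $\|\mathbb EY^2\|_2\le\Lambda rh^{-K}$. Apply (11) to both with $\nu=Crh^{-2K}$. ∎

### A.4 Proof of Theorem 4

**Lemma 8.** *Assume (C1)–(C3). Let $V\subseteq W$ with $e(V)\le\sqrt K\,h$ and $e(W)\le\vartheta c_*h$, and let $r=\dim W$. Using $Crh^{-(2K+4)}\log(2r/\alpha)$ clients, Halve returns $\hat V\subseteq W$ such that $e(\hat V)\le\sqrt K\,h/2$ with probability at least $1-\alpha$.*

*Proof.* There are $k_*+1$ rounds, each with a fresh batch and a bounded list. By Lemma 3 and a union bound, we may assume that all estimates have the required accuracy.

*A lower bound on the signal.* Consider any candidate $V'\subseteq W$, and let $M,\tilde B,\beta$ refer to $(V',\varepsilon)$. We have $(I-P_W)\tilde B=(I-P_W)B$ and $e(W)\le\vartheta\varepsilon$. If $\beta\ge\varepsilon$, then (7) gives
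$$
\|M_W^{1/2}\tilde B\|_F=\|M^{1/2}P_W\tilde B\|_F\ge\sqrt a\,\beta^2-\sqrt b\,\beta\,e(W)\ge\tfrac34\sqrt a\,\beta^2. \tag{12}
$$
In particular,
$$
\|M_W\|_2\ge\tfrac9{16}a\beta^2\qquad\text{whenever }\beta\ge\varepsilon. \tag{13}
$$

*One spectral step.* Suppose that $e(V')\le\sqrt K\,h$, so that $\beta^2\le2Kh^2$. By Weyl's inequality, the number of eigenvalues of $\hat M$ above the threshold is at most $12\operatorname{tr}(M)/(a\varepsilon^2)\le r_*$. None of them is discarded. The quadratic form of $M_W$ on unit vectors in $E^\perp$ is therefore at most $a\varepsilon^2/4$.

If $\beta\ge\varepsilon$, we obtain $\|M_W^{1/2}(I-P_E)\tilde B\|_F\le\sqrt a\,\beta^2/2$. Comparing this with (12) and using $\|M_W\|_2\le b\beta^2$ gives
$$
\|P_E\tilde B\|_F\ge\vartheta\beta .
$$
The columns of $B-\tilde B$ lie in $V'\subseteq U$. Hence
$$
e(U)\le\|(I-P_E)\tilde B\|_F\le\sqrt{1-\vartheta^2}\,\beta\le(1-\vartheta^2/2)e(V')+\sqrt K\,\varepsilon. \tag{14}
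$$
If $\beta<\varepsilon$, the final bound in (14) still holds, because $e(U)\le e(V')<\varepsilon$.

*The net.* Aligning principal vectors gives an orthogonal matrix $O$ with $\|BO-V'\|_F\le\sqrt2\,e(V')$. Thus $P_UBO$ lies in the ball covered by the net. Some net point $G$ then satisfies $\|BO-G\|_F\le e(U)+\varepsilon$. The corresponding new candidate $V''$ obeys
$$
e(V'')\le(1-\vartheta^2/2)e(V')+2\sqrt K\,\varepsilon. \tag{15}
$$
Since $c_*\le\vartheta^2/4$, this is again at most $\sqrt K\,h$, and the argument can be repeated. After $k_*$ steps, some candidate has error at most
$$
c_*\sqrt K\,h+4\sqrt K\,\varepsilon/\vartheta^2\le5\sqrt K\,\varepsilon/\vartheta^2 .
$$
For this candidate, $\beta\le6\sqrt K\,\varepsilon/\vartheta^2$.

*Selection.* Let $\hat\beta$ be the value of $\beta$ at the returned candidate. Either $\hat\beta<\varepsilon$, or (7), (13) and the selection rule give
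$$
\tfrac9{16}a\hat\beta^2\le36bK\varepsilon^2/\vartheta^4+a\varepsilon^2/6 .
$$
Since $b/a=1/(16\vartheta^2)$, both cases yield
$$
e(\hat V)\le\hat\beta\le3\sqrt K\,\varepsilon/\vartheta^3=\sqrt K\,h/2 . \qquad ∎
$$

We now prove the theorem. Initially $e(V)\le\sqrt K$ and $e(\mathbb R^d)=0$. Apply Lemma 8 at $h=2^{-j}$ with failure probability $\alpha2^{j-T_0}$, for $0\le j<T_0$. With probability at least $1-\alpha$, the final loss is at most $\sqrt{2K}\,2^{-T_0}\le\delta$. The number of clients used is at most
$$
Cd\sum_{j<T_0}2^{j(2K+4)}\{\log(d/\alpha)+T_0-j\}\le Cd\,\delta^{-(2K+4)}\log(d/\alpha).
$$
Each client forms a bounded number of matrices of rank at most two. The server performs a bounded number of eigendecompositions in each of $O(T_0)$ rounds. This gives the operation count. ∎

## Appendix B Proofs of Theorem 5 and Corollary 6

### B.1 Proof of Theorem 5

**Lemma 9.** *Assume (C1), (C2) and (C4). Let $V\subseteq W$ with $e(V)\le\sqrt K\,h$, let $\eta\le h$, and let $r=\dim W$. Using $Crh^{-2K}\eta^{-4}\log(2r/\alpha)$ clients, Shrink returns $W'$ such that, with probability at least $1-\alpha$,*
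$$
V\subseteq W'\subseteq W,\qquad\dim W'\le Ch^2/\eta^2,\qquad e(W')\le C_1\{\eta+e(W)\}.
$$
*Here $C_1\ge1$ is a constant.*

*Proof.* Work on the event of Lemma 3. By (7), $\dim E\le\operatorname{tr}(M)/\eta^2\le2Kbh^2/\eta^2$. By Lemma 1, $\|\hat S^{-1}\|_2\le2/\lambda$.

Put $G=P_WS\tilde B$. Inequality (8) gives $M_W\succeq\sigma^2GG^T$. The quadratic form of $M_W$ on unit vectors in $E^\perp$ is at most $3\eta^2$. Hence $\|(I-P_E)G\|_F\le\sqrt{3K}\,\eta/\sigma$.

We can write $\hat SP_W\tilde B=P_EG+\Xi$, where
$$
\Xi=(I-P_E)G-P_WS(I-P_W)B+(\hat S-S_W)P_W\tilde B .
$$
Thus $\|\Xi\|_F\le\sqrt{3K}\,\eta/\sigma+\Lambda e(W)+\sqrt K\,\eta^2$. Finally,
$$
B=(B-\tilde B)+\hat S^{-1}P_EG+\hat S^{-1}\Xi+(I-P_W)B .
$$
The first two terms have columns in $W'$. The last two have Frobenius norm at most $C\{\eta+e(W)\}$. ∎

Let $J(T)$ be the length of the sequence (5). It is at most $2+\log_2T$ for $K\ge2$, and at most $2+\sqrt T$ for $K=1$. Choose $T$ as the least integer $T\ge T_0$ satisfying
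$$
(2C_1)^{J(T)}2^{-T}\le\vartheta c_*2^{-T_0}. \tag{16}
$$
Then $T-T_0=O(\log T_0)$ for $K\ge2$, and $T-T_0=O(\sqrt{T_0})$ for $K=1$. In both cases $\eta^{-1}\le\ell(\delta)/\delta$.

For later use, allow any initial space $W_0$ with $e(W_0)\le\eta$, and any initial $V\subseteq W_0$. There are at most $2T$ calls, and we assign failure probability $\alpha/(2T)$ to each.

We proceed by induction over the calls. After $j$ calls of Shrink, Lemma 9 gives $e(W)\le(2C_1)^j\eta$. By (16), the hypothesis of Lemma 8 on $W$ holds at every bandwidth used. Lemma 8 in turn preserves $e(V)\le\sqrt K\,h$ when $h$ is halved. The final loss is therefore at most $\delta$.

We count clients, omitting the common factor $\log(dT/\alpha)$. The first call costs $C\dim(W_0)\eta^{-4}$. Consider any later call, and suppose that the preceding call of Shrink was at index $g_j$. Then $\dim W\le C4^{g_j}$ and $h\ge2^{g_{j+1}}\eta$. By Lemmas 8 and 9, the call costs at most
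$$
C4^{g_j}h^{-2K}\eta^{-4}\le C4^{g_j-Kg_{j+1}}\eta^{-(2K+4)} .
$$
By (5), the exponent $g_j-Kg_{j+1}$ is at most $1$ for $K\ge2$, and at most $\lceil\sqrt T\rceil$ for $K=1$. After enlarging the constant in $\ell$, the total is at most
$$
\ell(\delta)\big\{\dim(W_0)\delta^{-4}+\delta^{-(2K+4)}\big\}\log(d/\alpha). \tag{17}
$$
Take $W_0=\mathbb R^d$. Rounds and operations are counted as in Appendix A. ∎

### B.2 Proof of Corollary 6

Use the unlocalized versions of (2), with $\omega=1$ and $\tilde z=z$. Then $S=2\bar\Sigma$. Condition (C1) bounds the fourth moment of $v^Tz$ for all unit $v$. The proof of Lemma 2 therefore gives
$$
M\succeq\sigma^2SBB^TS,\qquad\operatorname{tr}M\le C .
$$

Let $\eta$ be as in Appendix B.1, and put $t=c\eta^2/s$. The entries of the matrices in (4) now have bounded second moments. Applying (11) entrywise, we estimate $M$ and $S$ to accuracy $t$ in maximum norm from $Ct^{-2}\log(d/\alpha)$ clients, with failure probability $\alpha/2$.

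By linear programming, find a symmetric $\Theta$ whose rows have $\ell_1$ norm at most $\rho$ and which satisfies $\|\Theta\hat S-I\|_{\max}\le\rho t$. This is the constraint used in [24], and $S^{-1}$ is feasible. Every solution obeys
$$
\|\Theta\|_2\le\rho,\qquad\|\Theta S-I\|_{\max}\le2\rho t,\qquad\|\Theta(\hat M-M)\Theta\|_{\max}\le\rho^2t .
$$
Let $\mathcal J=\{j:(\Theta\hat M\Theta)_{jj}>2\rho^2t\}$. Then $|\mathcal J|\le\operatorname{tr}(\Theta M\Theta)/(\rho^2t)\le C/t$.

Each column of $B$ has $\ell_1$ norm at most $\sqrt s$. For $j\notin\mathcal J$, it follows that
$$
\|B_{j\cdot}\|\le\|(\Theta SB)_{j\cdot}\|+2\rho t\sqrt{sK}\le\rho\sqrt{3t}/\sigma+2\rho t\sqrt{sK}.
$$
Let $W_0$ be the coordinate space of $\mathcal J$, enlarged to dimension $K$ if necessary. Summing over the nonzero rows gives $e(W_0)^2\le C(st+s^2t^2)\le\eta^2$ when $c$ is small. Also, $\dim W_0\le Cs/\eta^2$.

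The sample bound now follows from (17), with failure probability $\alpha/2$. For the selection claim, note that $\big|(P_{\hat{\mathcal V}})_{jj}^{1/2}-\|B_{j\cdot}\|\big|\le\|P_{\hat{\mathcal V}}-P_{\mathcal V}\|_2\le\delta$. ∎

## Appendix C Proof of Theorem 7

Constants in this appendix depend only on $K$ and $n$, and auxiliary notation is local to each subsection. It suffices to establish the two terms separately.

We use two standard bounds [23]. A test between two laws has maximal error at least $(1-\mathrm{TV})/2$. A test among $N_0$ laws, each with Kullback–Leibler divergence at most $\kappa$ from a common law, has maximal error at least $1-(\kappa+\log2)/\log N_0$.

### C.1 The term $m^{-1/(2K+4)}$

**Geometry.** Let $J$ be a large integer and $h=1/(2J)$. For $\theta\in\{0,1\}$, put $u_\theta=x_1+\theta hx_{K+1}$. Let $\mathcal V_\theta$ be the subspace corresponding to the indices $(u_\theta,x_2,\dots,x_K)$. Then $D(\mathcal V_0,\mathcal V_1)\ge h$.

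For $j\in\{0,\dots,J-1\}^K$, block $j$ is the subset of $\mathbb R^{K+1}$ on which
$$
u_0,u_1\in[2j_1h,(2j_1+1)h],\qquad x_l\in[2j_lh,(2j_l+1)h]\quad(2\le l\le K).
$$
Each block has volume $h^K$ and lies in $[0,1]^K\times[-1,1]$. On block $j$, define $t_\theta=u_\theta/h-2j_1\in[0,1]$.

Let $\mu$ be the uniform law on the union of the blocks, with independent standard Gaussian coordinates appended. Its density is at most a constant, depending only on $K$, times the standard Gaussian density on $\mathbb R^d$.

**Covariate laws.** Independently on each block, draw four independent integers $k=(k_0,k_0',k_1,k_1')$. Each takes the value $l\ge0$ with probability $2^{-l-1}$. On that block, set
$$
p(x)=\prod_{\theta=0}^1t_\theta^{k_\theta}(1-t_\theta)^{k'_\theta}\in[0,1].
$$
The client's covariate law is $p\,d\mu/Z$, where $Z=\int p\,d\mu$.

The variable $Z$ averages $J^K$ independent variables in $[0,1]$, each with mean at least $1/16$. Hoeffding's inequality gives $\Pr(Z<1/32)\le e^{-J^K/512}$.

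In the population, we reweight the law of the exponents proportionally to $Z^n1\{Z\ge1/32\}$. The indicator ensures (C1). The factor $Z^n$ cancels the normalization in the likelihood of $n$ records. Dropping the indicator changes the law of a client by at most $e^{-J^K/512}$ in total variation, since $\mathbb EZ^n\ge16^{-n}$. Below, $\mathbb E$ refers to the unweighted law.

**Two moment identities.** For a bounded function $F$ of one block's exponents, define
$$
(T_\theta F)(k)=2\cdot1\{k_\theta\ge1\}\,F(k\text{ with }k_\theta\text{ lowered by one}).
$$
Define $T'_\theta$ in the same way using $k'_\theta$. For points $x^{(1)},\dots,x^{(l)}$ in that block, shifting the geometric sum gives
$$
\mathbb E\Big[F\prod_ap(x^{(a)})\,t_\theta(x^{(a)})\Big]=\mathbb E\Big[(T_\theta F)\prod_ap(x^{(a)})\Big].
$$
The same identity holds with $1-t_\theta$ and $T'_\theta$. Put
$$
r_\theta=T_\theta1\in\{0,2\},\qquad R_\theta=T_\theta(1-r_\theta)+T'_\theta r_\theta+r_\theta^2-r_\theta .
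$$
We have $0\le R_\theta\le8$. Indeed, the first term is negative only if $k_\theta\ge2$. In that case it equals $-2$, while $r_\theta^2-r_\theta=2$.

Now use the algebraic identity
$$
(t-r)(t'-r)=(1-r)tt'+r(1-t)(1-t')+r^2-r .
$$
For $x,x'$ in one block, we obtain
$$
\mathbb E[p(x)\{t_\theta(x)-r_\theta\}]=0, \tag{18}
$$
$$
\mathbb E[p(x)p(x')\{t_\theta(x)-r_\theta\}\{t_\theta(x')-r_\theta\}]=\mathbb E[p(x)p(x')R_\theta]. \tag{19}
$$

**Links.** The response takes values in $\{-1,1\}$ and has conditional mean $f$. Let $\gamma=1/20$. Draw independent uniform signs $\varsigma$ and $\epsilon$ for the client, and $\epsilon_j$ for each block. On block $j$, consider
$$
f=\gamma\varsigma h\,(2j_1+r_\theta+N),
$$
with either of two choices of $N$:

- A *sloped link of type $\theta$* has $N=\epsilon(t_\theta-r_\theta)$.
- A *flat link of type $\theta$* has $N=\epsilon_j\sqrt{R_\theta}$.

A sloped link of type $\theta$ depends on $x$ only through its projection onto $\mathcal V_\theta$. A flat link is constant on blocks, so it is a valid link for both subspaces.

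In population $\theta$, a client chooses uniformly among $K+1$ options, independently of its covariate law. The options are the sloped link of type $\theta$, the flat link of type $1-\theta$, and the links $\gamma\varsigma x_l$ for $2\le l\le K$.

For the first two options, $f/(\gamma\varsigma)-u_\theta$ takes values in $[-4h,5h]$ and is $2$-Lipschitz within each block. The index cubes of different blocks are at least $h$ apart. Thus $f$ is $10\gamma$-Lipschitz in $(u_\theta,x_2,\dots,x_K)$, and $1$-Lipschitz in orthonormal index coordinates. Also $|f|\le1/2$, so (C2) holds.

When $\epsilon=1$, the sloped link is exactly $\gamma\varsigma u_\theta$. Each of the $K$ linear links therefore has probability at least $1/(2K+2)$, given the covariate law. This proves (C4) with $\sigma^2=\gamma^2/(2K+2)$.

**Comparison of likelihoods.** Drop the indicator in the reweighting. Relative to $\mu^{\otimes n}$ and uniform labels, the density of a client's records is
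$$
\frac1{\mathbb EZ^n}\,\mathbb E\prod_{a=1}^np(x^{(a)})\{1+y_af(x^{(a)})\}. \tag{20}
$$
Fix the records and $\varsigma$, and compare sloped and flat links of the same type. Given $\epsilon$, the expectation factors over blocks.

Suppose first that the records occupy at least $n-1$ blocks. By (18), a block with one record contributes the same factor for both links, and this factor does not depend on $\epsilon$. At most one block contains two records. In its factor, the terms linear in $N$ vanish after averaging the signs, and the quadratic terms agree by (19). The two densities are therefore equal.

For any other configuration, expand (20) in powers of $hN$. The constant terms agree. The linear terms vanish because $N$ has mean zero given the exponents. The difference is thus at most
$$
Ch^2\,\mathbb E\prod_ap(x^{(a)})\big/\mathbb EZ^n .
$$

Let $q_\theta$ be the density (20) in population $\theta$. The difference $q_0-q_1$ is $1/(K+1)$ times the difference of two such comparisons. Moreover,
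$$
q_0\ge2^{-n}\,\mathbb E\prod_ap(x^{(a)})\big/\mathbb EZ^n .
$$
Under $\mu^{\otimes n}$, the records occupy at most $n-2$ blocks with probability at most $n^4J^{-2K}$. Since $p\le1$ and $\mathbb EZ^n\ge16^{-n}$, we conclude that
$$
\chi^2(q_1,q_0)\le Ch^{2K+4}.
$$

Restore the indicator and apply Pinsker's inequality. The laws of the $m$ clients in the two populations have total variation distance at most
$$
C\sqrt{mJ^{-(2K+4)}}+2me^{-J^K/512}.
$$
For $J=\lceil C'm^{1/(2K+4)}\rceil$ with $C'$ large, this is at most $1/3$. Every estimator therefore has loss at least $h/2$, with probability at least $1/3$, in one of the populations.

### C.2 The term $\min(1,d/m)^{\gamma_K}$

If $d$ is bounded by a constant depending on $K$, this term is dominated by the previous one. We may therefore assume that $d$ is large.

**Construction.** Let $h$ be small. For a unit vector $v$ supported on the last $d-K$ coordinates, put
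$$
U=\big(\sqrt{1-h^4}\,x_1+h^2v^Tx,\ x_2,\dots,x_K\big),\qquad W=-h^2x_1+\sqrt{1-h^4}\,v^Tx .
$$
Let $\mathcal V_v$ be the subspace corresponding to $U$. Then $D(\mathcal V_v,\mathcal V_{v'})\ge h^2\|v-v'\|$. If $x$ is standard Gaussian, so is $(U,W)$.

Let $\chi(u)=\prod_l\cos(\pi u_l/2)$ on $[-1,1]^K$, and zero elsewhere. Its integer translates satisfy $\sum_j\chi(u-j)^2=1$. Each client draws independent uniform signs $\epsilon_j$ and forms
$$
\Gamma(u)=\sum_{j\in\mathbb Z^K}\epsilon_j\chi(u/h-j).
$$
Then $|\Gamma|\le2^K$ and $\mathbb E\Gamma(u)^2=1$. The Lipschitz constant of $h\Gamma$ is bounded in terms of $K$. Also, $\mathbb E\Gamma(u)\Gamma(u')=0$ when $\|u-u'\|_\infty\ge2h$.

Put $\bar W=W1\{|W|\le2^{-K-1}/h\}$. The client's covariate density, relative to the standard Gaussian law, is
$$
1+h\Gamma(U)\bar W\in[1/2,3/2].
$$
It integrates to one and satisfies (C1).

Independently of $\Gamma$, draw $\xi$ uniformly from $\{-1,1\}^K$. Let $t=-2\xi_1$ with probability $3/4$, and $t=2\xi_1$ otherwise. Then
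$$
t^2=4,\qquad\mathbb E[t\mid\xi]=-\xi_1,\qquad\operatorname{cov}(\xi\mid t)\succeq\tfrac34I .
$$
The response is
$$
y=\xi^TU+ht\,\Gamma(U)+N(0,1).
$$
This is a random-slope model, so (C4) holds. Multiplying $y$ by a constant depending on $K$ gives (C2) with $L=\tau=1$ and changes no divergence.

**Divergence.** Let $Q$ be the following law of a client's records, which does not depend on $v$. The client draws $\xi$ as above, its covariates are standard Gaussian, and $y=\xi^T(x_1,\dots,x_K)+N(0,1+4h^2)$.

By convexity, it suffices to bound the divergence from $Q$ conditionally on $\xi$. For record $a$, write
$$
e_a=y_a-\xi^T(x_{a1},\dots,x_{aK}),\qquad w_a=(U_{a1}-x_{a1})/h^2,\qquad\Gamma_a=\Gamma(U_a).
$$
We take densities and $L^2$ norms relative to the law under which all $x_a$ and $e_a$ are independent standard Gaussians. We have $|w_a-W_a|\le h^2|U_{a1}|$. The Gaussian tail bound then gives $\|w_a-\bar W_a\|_{L^2}\le Ch^2$.

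The conditional density in population $v$ is $F(h)$, where
$$
F(\kappa)=\mathbb E_{t,\Gamma}\prod_a(1+\kappa\Gamma_a\bar W_a)\exp(e_a\varrho_a-\varrho_a^2/2),\qquad\varrho_a=\kappa t\Gamma_a+\kappa^2\xi_1w_a .
$$
Here $\Gamma_a$, $\bar W_a$ and $w_a$ are held fixed as $\kappa$ varies. The symmetry $\Gamma\mapsto-\Gamma$ makes $F$ even, and $F(0)=1$. Using $\mathbb E\Gamma_a^2=1$ and $\mathbb E[t\mid\xi]=-\xi_1$, we find that the coefficient of $\kappa^2$ is
$$
2\sum_a(e_a^2-1)+\xi_1\sum_ae_a(w_a-\bar W_a)+\sum_{a<a'}\mathbb E_\Gamma[\Gamma_a\Gamma_{a'}]\,\mathbb E_t[(\bar W_a+te_a)(\bar W_{a'}+te_{a'})].
$$

The second sum has $L^2$ norm at most $Ch^2$. Each term of the third sum vanishes unless $\|U_a-U_{a'}\|_\infty<2h$. This event has probability at most $Ch^K$ and is independent of the variables $W_a,e_a$. The third sum therefore has norm at most $Ch^{K/2}$.

For $|\kappa|\le h$, the fourth derivative of $F$ is bounded by a fixed polynomial in the $|e_a|,|W_a|,|U_{a1}|$, multiplied by
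$$
\exp\Big\{\sum_a|e_a|\big(Ch+h^2|W_a|+h^2|U_{a1}|\big)\Big\}.
$$
This bound has uniformly bounded $L^2$ norm for small $h$. Taylor's theorem gives
$$
\Big\|F(h)-1-2h^2\sum_a(e_a^2-1)\Big\|_{L^2}\le C(h^4+h^{2+K/2}).
$$

The conditional density of $Q$ is
$$
G=(1+4h^2)^{-n/2}\exp\Big\{\frac{2h^2}{1+4h^2}\sum_ae_a^2\Big\}\ge2^{-n}.
$$
It has the same expansion, with an $L^2$ remainder of order $h^4$. The $\chi^2$ divergence of one client from $Q$ is therefore at most
$$
2^n\|F(h)-G\|_{L^2}^2\le Ch^{\min(8,K+4)}.
$$

**Conclusion.** Choose $e^{cd}$ unit vectors $v$ at pairwise distance at least $1/2$. Choose $h$ so that $h^{\min(8,K+4)}=c'\min(1,d/m)$, with $c'$ small. In each of these populations, the law of the $m$ clients has Kullback–Leibler divergence at most $Cc'd$ from $Q^{\otimes m}$. The subspaces are $h^2/2$-separated.

By Fano's inequality, every estimator has loss at least $h^2/4$, with probability at least $1/3$, in some population. Since $2/\min(8,K+4)=\gamma_K$, the proof is complete. ∎

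## References

[1] W. Cui, Y. Zhao, J. Xu, H. Cheng. Federated sufficient dimension reduction through high-dimensional sparse sliced inverse regression. arXiv:2301.09500 (2023).

[2] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86 (1991).

[3] Y. Xia, H. Tong, W. K. Li, L.-X. Zhu. An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64 (2002).

[4] M. Hristache, A. Juditsky, J. Polzehl, V. Spokoiny. Structure adaptive approach for dimension reduction. *Ann. Statist.* 29 (2001).

[5] Y. Ma, L. Zhu. A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107 (2012).

[6] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529 (2024).

[7] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500 (2025).

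[8] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443 (2025).

[9] N. Tripuraneni, C. Jin, M. I. Jordan. Provable meta-learning of linear representations. arXiv:2002.11684 (2020).

[10] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919 (2024).

[11] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713 (2026).

[12] H. I. Gulluk, Y. Sun, S. Oymak, M. Fazel. Sample efficient subspace-based representations for nonlinear meta-learning. arXiv:2102.07206 (2021).

[13] M. Even, L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975 (2025).

[14] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978 (2023).

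[15] E. Li, Z. Hu, T. Wei, Y. Sun, L. Zhu. Distributed prediction under heterogeneity with unidentifiable parameter. arXiv:2607.00376 (2026).

[16] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML* (2020).

[17] J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS* (2022).

[18] H. Ahn, J. L. Powell. Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics* 58 (1993).

[19] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS* (2021).

[20] I. Diakonikolas, G. Iakovidis, D. M. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475 (2025).

[21] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3 (2009).

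[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer (2009).

[24] T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106 (2011).
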